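\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=30mm]{geometry}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\numberwithin{equation}{section}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Cau}{\mathbf{c}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Mixed monotone and Boolean convolution powers]
{Phase transitions for mixed monotone and Boolean convolution powers}
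\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mu$ be a probability measure on $\R$ with mean zero and variance one. Small Boolean powers of large free powers of $\mu$ are known to have a Cauchy scaling limit. We ask how small the Boolean exponent $M$ may be when free convolution is replaced by monotone convolution $\rhd$. If $MN^{\alpha+1/2}\to t>0$, then $D_{N^\alpha}((\mu^{\rhd N})^{\uplus M})$ has a Cauchy limit for $|\alpha|<1/2$. At $\alpha=1/2$ we find the limit for every $\mu$, and it need not be Cauchy. For smaller $M$ we study the conjugates $\delta_x\rhd\mu\rhd\delta_{-x}$. If $\alpha>1/2$, the Cauchy limit fails on a set of $x$ of Hausdorff dimension at most $1-1/(2\alpha)$, with equality when $\mu$ has finite support. If $\mu$ is not singular, it holds for almost every $x$ and every $M\to0$. If $\mu$ is singular with finite Lyapunov exponent and $x$ is random with a density, there is a further transition at $M=e^{-\theta\sqrt N}$. The limit in distribution is then a Cauchy law with random scale or a random point mass, according to whether a Brownian local time exceeds an explicit level.
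\end{abstract}

\maketitle

\section{Introduction}

Non-commutative probability has several notions of independence, each with its own convolution and central limit theorem. The limit is the semicircle law for the free convolution $\boxplus$, the symmetric Bernoulli law for the Boolean convolution $\uplus$ \cite{SW}, and the arcsine law $\mu_{\rm arc}$ on $[-\sqrt2,\sqrt2]$ for the monotone convolution $\rhd$ \cite{Muraki,Wang}. Other limits can appear when two convolutions are combined.

Let $\calP_0$ be the set of probability measures on $\R$ with mean zero and variance one, and let $D_c$ denote dilation by $c$. Huang, Sakuma, Tseng and Ueda \cite{HSTU} determined the limit of $D_{N^\alpha}((\mu^{\boxplus N})^{\uplus M})$ for $\mu\in\calP_0$ and $MN^{\alpha+1/2}\to t>0$. They found a single transition, at $\alpha=-1/2$, above which the limit is always a Cauchy law. This range contains the exponent $\alpha=1/2$ of the Belinschi--Nica semigroup \cite{BN}, and their argument applies however fast $M$ tends to zero.

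A Boolean power of small order $M$ examines the normalized convolution power in a window of width $M$ around the origin. In the free case no window is too small, because the free central limit theorem holds in a very strong local sense. This raises the question that we study here: \emph{without freeness, how small may $M$ be before the Cauchy limit breaks down, and what replaces it?} We consider monotone convolution, where $\mu^{\rhd N}$ can be purely atomic for every $N$.

Write $F=F_\mu$ for the reciprocal of the Cauchy transform of $\mu\in\calP_0$, and $F^n$ for its $n$-th iterate. There is a unique probability measure $\sigma$ such that
\begin{equation}\label{eq:F}
F(z)=z+\int_\R\frac{\sigma(\rmd u)}{u-z},\qquad z\in\C^+.
\end{equation}
We set
\[
a(\mu):=\lim_{n\to\infty}\lim_{y\downarrow0}\,y\Im F^n(\rmi y).
\]
This number is finite, and it is positive exactly when some iterate of $F$ has a pole at the origin in the non-tangential sense; see Section~\ref{sec2}. We write $\Cau_{\rmi s}$ for the centered Cauchy law with scale $s$.

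\begin{thm}\label{thm1}
Let $\mu\in\calP_0$, let $N\to\infty$ through the integers, and let $M=M(N)>0$ satisfy $MN^{\alpha+1/2}\to t>0$. Put $\rho_N:=D_{N^\alpha}((\mu^{\rhd N})^{\uplus M})$ and $a:=a(\mu)$.
\begin{enumerate}[\rm (1)]
\item If $\alpha<-\frac12$, then $\rho_N\xrightarrow{w}\delta_0$.
\item If $\alpha=-\frac12$, then $\rho_N\xrightarrow{w}\mu_{\rm arc}^{\uplus t}$.
\item If $-\frac12<\alpha<\frac12$, then $\rho_N\xrightarrow{w}\Cau_{\rmi\sqrt2\,t}$.
\item If $\alpha=\frac12$, then $\rho_N\xrightarrow{w}\nu_{a,t}$, where
\[
F_{\nu_{a,t}}(z)=z+t\sqrt{a^2z^{-2}-2}
\]
and the square root is taken in $\C^+$. This is a Cauchy law if and only if $a=0$.
\item If $\alpha>\frac12$ and $a>0$, then $\rho_N$ converges vaguely to the zero measure.
\end{enumerate}
\end{thm}

\begin{rem}
Parts (1) and (2) go as in the free case and are included for comparison. For $a>0$, Stieltjes inversion shows that $\nu_{a,t}$ consists of two atoms at $\pm(t\sqrt{t^2+a^2}-t^2)^{1/2}$ and the density
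\[
\frac{t|u|\sqrt{2u^2-a^2}}{\pi(u^4+2t^2u^2-t^2a^2)},\qquad |u|>\frac a{\sqrt2}.
\]
The symmetric Bernoulli law has $F(z)=z-1/z$ and $a=1$.
\end{rem}

The same estimates give a local limit theorem. Unlike its classical counterpart, it holds on shrinking intervals without any arithmetic or smoothness condition.

\begin{cor}\label{cor:local}
Let $\mu\in\calP_0$, and let $I_N$ be intervals in a fixed bounded set with $\sqrt N|I_N|\to\infty$. Then $\mu^{\rhd N}(I_N)\sim|I_N|/(\pi\sqrt{2N})$. If $a(\mu)>0$, this fails for $I_N=[-c/\sqrt N,c/\sqrt N]$ with $0<c<a(\mu)/\sqrt2$.
\end{cor}

Beyond $\alpha=1/2$ the Cauchy limit cannot hold for all measures, so we ask whether it holds for most of them. Each $\mu\in\calP_0$ belongs to the family
\[
\mu_x:=\delta_x\rhd\mu\rhd\delta_{-x}\in\calP_0,\qquad x\in\R,
\]
which is obtained by translating $\sigma$. If $\mu$ is the symmetric Bernoulli law, then $\mu_x$ is the two-point law in $\calP_0$ with third moment $-x$. For any positive sequence $M=M(N)\to0$, put
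\[
\rho_{N,x}:=D_{1/(M\sqrt N)}\bigl((\mu_x^{\rhd N})^{\uplus M}\bigr),
\]
and let $\calE(M)$ be the set of $x\in\R$ for which $\rho_{N,x}$ does not converge weakly to $\Cau_{\rmi\sqrt2}$. The words ``singular'' and ``null'' always refer to Lebesgue measure.

\begin{thm}\label{thm2}
Let $\mu\in\calP_0$.
\begin{enumerate}[\rm (1)]
\item If $\mu$ is not singular, then one null set contains $\calE(M)$ for all $M\to0$.
\item If $M$ decreases to $0$ and $\sum_N N^{-3/2}\log(1/M(N))<\infty$, then $\calE(M)$ is null.
\item If $M=N^{-\alpha-1/2}$ with $\alpha>\frac12$, then
\[
\dim_H\calE(M)\le1-\frac1{2\alpha}.
\]
Equality holds when $\mu$ has finite support.
\end{enumerate}
\end{thm}

Part (2) covers $M=\exp(-N^\gamma)$ for $0<\gamma<1/2$. Our main result describes what happens at $\gamma=1/2$. It involves the Lyapunov exponent of $F$, which is the integral of the logarithm of its angular derivative:
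\[
\chi:=\int_\R\log\Bigl(1+\int_\R\frac{\sigma(\rmd v)}{(v-u)^2}\Bigr)\rmd u\in(0,\infty].
\]
Let $B$ be a standard Brownian motion, and let $L$ be its local time at $0$, normalized so that $L_1$ has the law of $|B_1|$. Let $Z$ be a standard normal variable independent of $B$.

\begin{thm}\label{thm3}
Let $\mu\in\calP_0$ be singular, and let $X$ be a real random variable with a density. Suppose that $M\to0$ and $N^{-1/2}\log(1/M)\to\theta\in[0,\infty]$, where $\theta$ and $\chi$ are not both infinite. Put
\[
h:=\sqrt\pi\,\theta/\chi\in[0,\infty],\qquad H:=\inf\{s\ge0:L_s>h\}.
\]
Then the random measure $\rho_{N,X}$ converges in distribution, for the weak topology, to
\[
\begin{cases}
\Cau_{\rmi\sqrt{2(1-H)}}&\text{if }H<1,\\
\delta_{\sqrt2B_1/Z}&\text{if }H\ge1.
\end{cases}
\]
In particular, the limit is a Cauchy law with probability $\bbP(|Z|>h)$.
\end{thm}

\begin{ex}
Every finitely supported $\mu\in\calP_0$ has $\chi<\infty$. For the symmetric Bernoulli law, $\chi=\int\log(1+u^{-2})\,\rmd u=2\pi$. Take a random two-point law in $\calP_0$ whose third moment has a density, and let $M=\exp(-\theta N^\gamma)$ with $\theta,\gamma>0$. The limit is $\Cau_{\rmi\sqrt2}$ if $\gamma<1/2$, and it is a point mass at a Cauchy distributed location if $\gamma>1/2$. If $\gamma=1/2$, it is a Cauchy law with probability $\bbP(|Z|>\theta/(2\sqrt\pi))$ and a point mass otherwise.
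\end{ex}

We do not treat the case $\theta=\chi=\infty$, and we do not claim that the series condition in Theorem~\ref{thm2}(2) is necessary.

All three theorems concern $F^N(z)$ when $z$ is allowed to approach the real line as $N$ grows. For $z$ of order $\sqrt N$, the asymptotics are the monotone central limit theorem. For fixed $z$, they underlie the work of Aaronson \cite[Chapter 6]{Aaronson}, Wang \cite{Wang}, and Arizmendi, Salazar and Wang \cite{ASW} on the conservativity and the return sequence of the boundary map of $F$. Distributional limit theorems for the orbits of such boundary maps were also obtained by Jov\'e and Pawelec \cite{JP}. Ivrii and Urba\'nski \cite{IU} count backward orbits of inner functions in terms of $\chi$, and our use of preimages in Proposition~\ref{prop:weak} is related to their Lemma~2.5. Theorem~\ref{thm2}(3) is a statement of Jarn\'ik type; see \cite{SU} for such results for parabolic rational maps. That small Boolean powers detect boundary values of $F$ appears, in a multiplicative setting, in \cite{AH}.

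Two ingredients take us from fixed $z$ to the boundary. One is a Lyapunov function for $F$ that requires only two moments (Lemma~\ref{lem:lyap}). The other is a coupling of an orbit in $\C^+$ with an orbit on $\R$, which requires no regularity of $\sigma$.

Section~\ref{sec2} collects the known results that we use. Theorem~\ref{thm1} and Corollary~\ref{cor:local} are proved in Section~\ref{sec3}, Theorem~\ref{thm2} in Section~\ref{sec4}, and Theorem~\ref{thm3} in Section~\ref{sec5}.

\section{Preliminaries}\label{sec2}

\subsection*{Notation}
Let $\calP$ be the set of Borel probability measures on $\R$. For $w\in\C^+$, let $\Cau_w$ be the Cauchy law with density $\Im w/(\pi|u-w|^2)$, and put $\Cau_w:=\delta_w$ for $w\in\R$. The map $w\mapsto\Cau_w$ is weakly continuous on $\C^+\cup\R$. We write $d$ for the distance of the hyperbolic metric $|\rmd z|/\Im z$ on $\C^+$. By the Schwarz--Pick lemma, analytic self-maps of $\C^+$ do not increase $d$. Lebesgue measure is denoted by $|\cdot|$, and convergence in distribution by $\Rightarrow$. Constants may depend on $\mu$.

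\subsection{F-transform and convolutions}
For $\nu\in\calP$, put $F_\nu(z):=\bigl(\int(z-u)^{-1}\nu(\rmd u)\bigr)^{-1}$. The functions $F_\nu$ are exactly the analytic self-maps of $\C^+$ with $F_\nu(\rmi y)\sim\rmi y$ as $y\to\infty$. For $\nu_n,\nu\in\calP$, weak convergence $\nu_n\to\nu$ is equivalent to $F_{\nu_n}\to F_\nu$ on a dense subset of $\C^+$, and also to locally uniform convergence. We have
\[
F_{\Cau_w}(z)=z-\bar w,\qquad F_{\mu_{\rm arc}}(z)=\sqrt{z^2-2},\qquad F_{D_c\nu}(z)=cF_\nu(z/c)\quad(c>0).
\]
Boolean powers \cite{SW} and monotone convolution \cite{Muraki,Franz} are characterized by
\[
F_{\nu^{\uplus M}}(z)=(1-M)z+MF_\nu(z),\qquad F_{\nu\rhd\nu'}=F_\nu\circ F_{\nu'}.
\]
Since $F_{\mu_x}(z)=F(z+x)-x$, it follows that
\begin{align}
F_{\rho_N}(z)&=(1-M)z+MN^{\alpha+\frac12}\,\frac{F^N(N^{-\alpha}z)}{\sqrt N},\label{eq:rho}\\
F_{\rho_{N,x}}(z)&=(1-M)z+\frac{F^N(x+\eps_Nz)-x}{\sqrt N},\qquad\eps_N:=M\sqrt N.\label{eq:rhox}
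\end{align}

\subsection{Measures with mean zero and variance one}
From now on $\mu\in\calP_0$ is fixed. The measure $\mu^{\rhd n}$ has mean $0$ and variance $n$. By \cite[Proposition 2.2]{Maassen},
\[
F^n(z)=z+\int_\R\frac{\sigma_n(\rmd u)}{u-z}
\]
for a positive measure $\sigma_n$ of mass $n$, with $\sigma_1=\sigma$. Put $a_n:=\sigma_n(\{0\})$, so that $zF^n(z)\to-a_n$ as $z\to0$ non-tangentially. If $a_n>0$, then $\Im F^n(z)\to\infty$ in this limit. Hence $F^{n+1}(z)-F^n(z)\to0$ and $a_{n+1}=a_n$. Thus either all $a_n$ vanish and $a(\mu)=0$, or $a_n=a(\mu)>0$ for all large $n$.

For $z\in\C^+\cup\R$, set
\[
q(z):=\int_\R\frac{\sigma(\rmd u)}{|u-z|^2},\qquad c_0:=q(\rmi)\in(0,1].
\]
From \eqref{eq:F}, the Cauchy--Schwarz inequality and $|u-z|^2\le(1+u^2)(1+|z|^2)$, we get
\begin{equation}\label{eq:q}
\Im F(z)=(1+q(z))\Im z,\qquad|F(z)-z|^2\le q(z),\qquad q(z)\ge\frac{c_0}{1+|z|^2}
\end{equation}
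for $z\in\C^+$. Let $T(u)$ denote the non-tangential limit of $F$ at $u\in\R$, which exists almost everywhere. If $q(u)<\infty$, then $T(u)$ is real and
\[
F(z)-T(u)=(z-u)\Bigl(1+\int_\R\frac{\sigma(\rmd v)}{(v-z)(v-u)}\Bigr).
\]
So $|F(z)-T(u)|^2\le|z-u|^2(1+q(z))(1+q(u))$. Iterating gives Julia's inequality in the form
\begin{equation}\label{eq:julia}
\Im F^n(z)\le\frac{|F^n(z)-T^n(u)|^2}{\Im F^n(z)}\le\frac{|z-u|^2}{\Im z}\prod_{k<n}\bigl(1+q(T^k(u))\bigr),
\end{equation}
whenever the factors are finite.

\subsection{Boundary map and the Darling--Kac theorem}
If $\mu$ is singular, then $T$ is real almost everywhere, preserves Lebesgue measure, and satisfies
\begin{equation}\label{eq:letac}
\Cau_w\circ T^{-1}=\Cau_{F(w)},\qquad w\in\C^+;
\end{equation}
see \cite{Letac} and \cite[Chapter 6]{Aaronson}. Let $\widehat T$ be the transfer operator of $T$ on $L^1(\R)$, and let $S_nf:=\sum_{k<n}f\circ T^k$.

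\begin{prop}[Special case of Theorem 6.1 in \cite{OS}]\label{prop:DK}
Let $T$ be a conservative ergodic map of $\R$ that preserves Lebesgue measure. Suppose that $b_n^{-1}\sum_{k<n}\widehat T^kf\to\int f$ almost everywhere for all $f\in L^1(\R)$, where $(b_n)$ is regularly varying with index $1/2$. Then, for every bounded probability density $f$ and every random variable $X$ with a density,
\[
\bigl(b_N^{-1}S_{\lfloor Ns\rfloor}f(X)\bigr)_{s\ge0}\Rightarrow\bigl(\sqrt{\pi/2}\,L_s\bigr)_{s\ge0}
\]
in the Skorokhod space $D[0,\infty)$.
\end{prop}

In \cite{OS} the limit is written in terms of the Mittag-Leffler process of index $1/2$, which has the law of $\sqrt2L$.

\subsection{Mass transference}

\begin{prop}[Special case of Theorem 2 in \cite{BV}]\label{prop:MTP}
Let $p_j\in\R$ and $0<r_j\to0$. Suppose that almost every $x\in\R$ satisfies $|x-p_j|\le r_j$ for infinitely many $j$. Then, for $\kappa>1$, the set of $x$ with $|x-p_j|\le r_j^\kappa$ for infinitely many $j$ has Hausdorff dimension at least $1/\kappa$.
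\end{prop}

\section{Proof of Theorem \ref{thm1}}\label{sec3}

For $R\ge1$, let $\Gamma:=\{x+\rmi y:|x|<y,\ y>R\}$. We first follow an orbit inside $\Gamma$, and then estimate when and where an arbitrary orbit enters $\Gamma$. The first step is the usual argument for the monotone central limit theorem; compare \cite{Wang}.

\begin{lem}\label{lem:cone}
If $R$ is large, there is a non-decreasing sequence $\omega(n)=o(n)$ such that
\[
|F^n(z)^2-z^2+2n|\le\omega(n),\qquad z\in\Gamma,\ n\ge0.
\]
\end{lem}

\begin{proof}
By \eqref{eq:F}, $r(z):=F(z)^2-z^2+2$ tends to $0$ as $z\to\infty$ with $|\Re z|<\Im z$. Take $R$ so large that $|r|\le1$ on $\Gamma$. For $z\in\Gamma$ we then have $\Re F(z)^2\le\Re z^2-1<0$ and $\Im F(z)>R$. Hence $F(\Gamma)\subset\Gamma$ and $|F^k(z)|^2\ge k$. We may take $\omega(n):=\sum_{k<n}\sup\{|r(w)|:w\in\Gamma,\ |w|^2\ge k\}$.
\end{proof}

Together with Vitali's theorem, this gives the central limit theorem
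\begin{equation}\label{eq:CLT}
F^n(\sqrt n\,w)/\sqrt n\to\sqrt{w^2-2}\quad\text{locally uniformly on }\C^+.
\end{equation}

\begin{lem}\label{lem:lyap}
If $R$ is large, there is $A\ge2$ such that $V(z):=(A+|z|^2)/\Im z$ satisfies
\[
V(F(z))\le\Bigl(1-\frac1{10}\cdot\frac{q(z)}{1+q(z)}\Bigr)V(z),\qquad z\in\C^+\setminus\Gamma.
\]
\end{lem}

\begin{proof}
Let $z=x+\rmi y$, $q=q(z)$ and $p(u):=\bar z/(u-z)$. Then $\int|p|^2\rmd\sigma=|z|^2q$. Put
\[
J:=\int_\R|1-p|^2\,\rmd\sigma=\int_\R\frac{(u-2x)^2}{(u-x)^2+y^2}\,\sigma(\rmd u).
\]
By \eqref{eq:q} and the identity $2\Re p=1+|p|^2-|1-p|^2$,
\[
|F(z)|^2\le|z|^2+2\int\Re p\,\rmd\sigma+q=|z|^2(1+q)+1-J+q.
\]
Therefore
\[
A+|F(z)|^2\le(A+|z|^2)(1+q)-\bigl(J-1+(A-1)q\bigr).
\]
Since $\Im F(z)=y(1+q)$, it suffices to show that
\begin{equation}\label{eq:J}
J-1+(A-1)q\ge\tfrac1{10}(A+|z|^2)q,\qquad z\notin\Gamma.
\end{equation}

Suppose first that $|x|\ge\max(y,R)$. The integrand of $J$ is at least $(u-2x)^2/((u-x)^2+x^2)$, which tends to $2$ as $|x|\to\infty$. By Fatou's lemma, $J\ge3/2$ if $R$ is large. Then $|z|^2q\le2+2J\le10(J-1)$, and \eqref{eq:J} holds for every $A\ge2$.

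The remaining points outside $\Gamma$ have $|x|\le R$ and $y\le R$. There $q\ge c_0/(1+2R^2)$, so the left side of \eqref{eq:J} is at least $(A-1-(1+2R^2)/c_0)q$. This exceeds $(A+2R^2)q/10$ if $A$ is large.
\end{proof}

Fix $R$ and $A$ as in these lemmas, and define
\[
\Lambda(z):=\min_{k\ge0}\bigl\{k+V(F^k(z))^2\bigr\}\le V(z)^2.
\]
Since $V(z)=2\sqrt A\cosh d(z,\rmi\sqrt A)$, the Schwarz--Pick lemma gives
\begin{equation}\label{eq:lip}
\Lambda(z)\le e^{2d(z,w)}\Lambda(w),\qquad z,w\in\C^+.
\end{equation}
Also, by \eqref{eq:q},
\begin{equation}\label{eq:gain}
\Im F(z)-\Im z\ge c_0/V(z).
\end{equation}

\begin{prop}\label{prop:key}
For $z\in\C^+$ and $n\ge\Lambda(z)/c_0$,
\[
|F^n(z)^2+2n|\le3\Lambda(z)/c_0+\omega(n).
\]
In particular, if $\Lambda(w_N)=o(N)$, then $F^N(w_N)/\sqrt N\to\rmi\sqrt2$.
\end{prop}

\begin{proof}
Suppose that $w,F(w),\dots,F^{k-1}(w)$ lie outside $\Gamma$. Then $V(F^j(w))\le V(w)$ for $j\le k$, and \eqref{eq:gain} gives
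\begin{equation}\label{eq:entrance}
\frac{c_0k}{V(w)}\le\Im F^k(w)\le|F^k(w)|\le V(F^k(w))\le V(w).
\end{equation}
So the orbit of $w$ enters $\Gamma$ within $V(w)^2/c_0$ steps, at a point of modulus at most $V(w)$. Apply this to the point $w$ of the orbit of $z$ at which the minimum defining $\Lambda(z)$ is attained. We obtain $k\le\Lambda(z)/c_0$ with $F^k(z)\in\Gamma$ and $|F^k(z)|^2\le\Lambda(z)$. By Lemma~\ref{lem:cone}, $|F^n(z)^2+2n|\le|F^k(z)|^2+2k+\omega(n)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
{\bf The case $\alpha\le-1/2$.} The measure $\rho_N$ has mean $0$ and variance $MN^{2\alpha+1}$, which tends to $0$ if $\alpha<-1/2$. For $\alpha=-1/2$, combine \eqref{eq:rho} and \eqref{eq:CLT}.

\smallskip\noindent
{\bf The case $|\alpha|<1/2$.} For fixed $z\in\C^+$ we have $\Lambda(N^{-\alpha}z)\le V(N^{-\alpha}z)^2=O(N^{2|\alpha|})=o(N)$. Since $M\to0$, Proposition~\ref{prop:key} and \eqref{eq:rho} give $F_{\rho_N}(z)\to z+\rmi\sqrt2\,t$.

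\smallskip\noindent
{\bf The case $\alpha\ge1/2$ and $a>0$.} Fix $k$ with $a_k=a$. Then $F^k(z/\sqrt N)/\sqrt{N-k}\to-a/z\in\C^+$. By \eqref{eq:CLT} with $n=N-k$,
\begin{equation}\label{eq:crit}
F^N(z/\sqrt N)/\sqrt N\to\sqrt{a^2z^{-2}-2}.
\end{equation}
The function $z+t\sqrt{a^2z^{-2}-2}$ maps $\C^+$ to itself and is asymptotic to $z$ at infinity. It is thus the F-transform of a probability measure, which is not a Cauchy law. This proves (4) for $a>0$.

If $\alpha>1/2$, then $\Im F^N(\rmi N^{-\alpha})\ge aN^\alpha$ for $N\ge k$. Hence $|F_{\rho_N}(\rmi)|\to\infty$, and $\int(1+u^2)^{-1}\rho_N(\rmd u)\to0$. This proves (5).

\smallskip\noindent
{\bf The case $\alpha=1/2$ and $a=0$.} By \eqref{eq:lip} and Proposition~\ref{prop:key}, we only need $\eps^2\Lambda(\rmi\eps)\to0$ as $\eps\downarrow0$. For this it suffices to show that $\inf_kv_k=0$, where
\[
v_k:=\limsup_{\eps\downarrow0}\eps V(F^k(\rmi\eps)).
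\]
Put $\gamma_k:=\lim_{\eps\downarrow0}\Im F^k(\rmi\eps)/\eps=1+\int u^{-2}\sigma_k(\rmd u)\in[1,\infty]$.

Suppose that $\gamma_k=\infty$ for some $k$. Then $Q_\eps:=\int(u^2+\eps^2)^{-1}\sigma_k(\rmd u)\to\infty$. For $\delta>0$, the Cauchy--Schwarz inequality gives
\[
|F^k(\rmi\eps)|\le\eps+k/\delta+\bigl(\sigma_k([-\delta,\delta])\,Q_\eps\bigr)^{1/2}.
\]
Since $\eps V(F^k(\rmi\eps))=(A+|F^k(\rmi\eps)|^2)/(1+Q_\eps)$, we get $v_k\le\sigma_k([-\delta,\delta])$. Letting $\delta\downarrow0$ yields $v_k\le a_k=0$.

Suppose instead that all $\gamma_k$ are finite. For fixed $k$ and small $\eps$, the points $F^j(\rmi\eps)$ with $j\le k$ lie outside $\Gamma$. Moreover $1+q(F^j(\rmi\eps))\to\gamma_{j+1}/\gamma_j$. By Lemma~\ref{lem:lyap},
\[
v_k\le A\prod_{j<k}\Bigl(1-\frac1{10}\Bigl(1-\frac{\gamma_j}{\gamma_{j+1}}\Bigr)\Bigr).
\]
By \eqref{eq:entrance}, $\gamma_k\ge c_0k/A$. Hence $\prod_j\gamma_j/\gamma_{j+1}=0$, so $\sum_j(1-\gamma_j/\gamma_{j+1})=\infty$ and $v_k\to0$.
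\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:local}]
Let $I_N$ have center $x_N$ and length $l_N$. Let $\eta_N$ be the image of $(\sqrt N/l_N)\mu^{\rhd N}$ under $u\mapsto(u-x_N)/l_N$. For $z\in\C^+$ we have $V(x_N+l_Nz)=O(1/l_N)=o(\sqrt N)$. By Proposition~\ref{prop:key},
\[
\int_\R\frac{\Im z}{|u-z|^2}\,\eta_N(\rmd u)=-\Im\frac{\sqrt N}{F^N(x_N+l_Nz)}\to\frac1{\sqrt2}.
\]
Pointwise convergence of positive harmonic functions implies vague convergence of their boundary measures. So $\eta_N\to\rmd u/(\pi\sqrt2)$ vaguely, which is the first assertion. For the second, repeat the argument with \eqref{eq:crit}. The function $1/\sqrt{a^2z^{-2}-2}$ extends analytically, with real values, to $(-a/\sqrt2,a/\sqrt2)$. Hence $\mu^{\rhd N}([-c/\sqrt N,c/\sqrt N])=o(1/N)$.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{sec4}

Recall that $M\to0$ and $\eps_N=M\sqrt N$. By \eqref{eq:rhox}, \eqref{eq:lip} and Proposition~\ref{prop:key},
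\begin{equation}\label{eq:criterion}
\Lambda(x+\rmi\eps_N)=o(N)\quad\text{implies}\quad x\notin\calE(M).
\end{equation}
Along those $N$ for which $\eps_N\ge1$, we automatically have $\Lambda(x+\rmi\eps_N)=O(\eps_N^2)=o(N)$. So only heights $\eps_N\le1$ need attention, and the next estimate deals with them.

\begin{prop}\label{prop:weak}
For every bounded interval $I$ there is $C_I$ such that, for $0<\eps\le1$ and $\lambda\ge2$,
\[
\Bigl|\Bigl\{x\in I:\sup_{\eps\le y\le1}\Lambda(x+\rmi y)>\lambda\Bigr\}\Bigr|\le C_I\frac{\log(\lambda/\eps)}{\sqrt\lambda}.
\]
\end{prop}

\begin{proof}
Preimages are taken in $\C^+$ and counted with multiplicity. For $w\in\C^+$, put $\beta_w(z):=(z-w)/(z-\bar w)$. If $z_1,\dots,z_l$ are preimages of $w$ under $F$, the Schwarz lemma gives $|\beta_w\circ F|\le\prod_j|\beta_{z_j}|$. As $y\to\infty$, we have $F(\rmi y)=\rmi y+o(1)$ and $-\log|\beta_w(\rmi y+o(1))|\sim2\Im w/y$. This yields Littlewood's inequality
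\[
\sum_{F(z)=w}\Im z\le\Im w.
\]
Put $s_n:=\sum_{F^n(z)=w}\Im z\,\log^+(\Im z/\eps)$. By Littlewood's inequality and \eqref{eq:q},
\[
s_{n-1}\ge\sum_{F^n(z)=w}\Im z\,\log^+\frac{\Im F(z)}\eps
\ge s_n+\sum_{\substack{F^n(z)=w\\ \Im z>\eps}}\Im z\,\log(1+q(z)).
\]
Since $\log(1+q(z))\ge c_0/(2+2|z|^2)$, summing over $n$ gives
\begin{equation}\label{eq:count}
\sum_{n\ge1}\sum_{\substack{F^n(z)=w\\ \Im z>\eps}}\frac{\Im z}{1+|z|^2}\le\frac2{c_0}\Im w\,\log^+\frac{\Im w}\eps.
\end{equation}

Let $m$ be a large integer, and define
\[
\phi_n(z):=\beta_{\rmi\sqrt{2m}}\bigl(F^n(z+\rmi\eps)\bigr),\qquad U:=\frac1m\sum_{m<n\le2m}\log^+|2\phi_n|.
\]
Each $\phi_n$ is analytic on $\C^+\cup\R$, is bounded by $1$ there, and tends to $1$ at infinity. For $m<n\le2m$ we have $|\beta_{\rmi\sqrt{2m}}(\rmi\sqrt{2n})|<1/4$. By Proposition~\ref{prop:key}, there is $m_0$, independent of $\eps$, such that $|\phi_n|<1/2$ on the disc $|z-\rmi|\le1/2$ when $m\ge m_0$.

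Apply Jensen's formula at $\rmi$ to $2\phi_n-e^{\rmi\vartheta}$, and average over $\vartheta$. We get
\[
\int_\R\log^+|2\phi_n|\,\rmd\Cau_\rmi=\frac1{2\pi}\int_0^{2\pi}\sum_{2\phi_n(z)=e^{\rmi\vartheta}}\log\Bigl|\frac{z+\rmi}{z-\rmi}\Bigr|\,\rmd\vartheta.
\]
Every $z$ in this sum has $|z-\rmi|>1/2$, and so
\[
\log\Bigl|\frac{z+\rmi}{z-\rmi}\Bigr|\le\frac{2\Im z}{|z-\rmi|^2}\le C\frac{\Im(z+\rmi\eps)}{1+|z+\rmi\eps|^2}.
\]
Moreover $F^n(z+\rmi\eps)=w_\vartheta:=\beta_{\rmi\sqrt{2m}}^{-1}(e^{\rmi\vartheta}/2)$. This point does not depend on $n$, and $\Im w_\vartheta\le3\sqrt{2m}$. Hence \eqref{eq:count} gives
\begin{equation}\label{eq:U}
\int_\R U\,\rmd\Cau_\rmi\le C\frac{\log(m/\eps)}{\sqrt m}.
\end{equation}

If $|\phi_n(z)|\le3/4$ for some $n\in(m,2m]$, then $V(F^n(z+\rmi\eps))\le7V(\rmi\sqrt{2m})$. In that case $\Lambda(z+\rmi\eps)\le Km$ for a constant $K$. Consequently, $\Lambda(z+\rmi\eps)>Km$ implies $U(z)\ge\log(3/2)$.

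The function $U$ is bounded, subharmonic and continuous up to $\R$, so it is at most its Poisson integral. Let $I'$ be the $1$-neighborhood of $I$, and let $\mathcal M$ be the Hardy--Littlewood maximal operator. Then
\[
\sup_{0\le y\le1}U(x+\rmi y)\le\mathcal M(U\mathbf 1_{I'})(x)+C_I\int_\R U\,\rmd\Cau_\rmi,\qquad x\in I.
\]
Take $m=\lfloor\lambda/K\rfloor$. The weak $(1,1)$ inequality and \eqref{eq:U} prove the proposition for large $\lambda$. For bounded $\lambda$ it holds after enlarging $C_I$.
\end{proof}

We also need a Liouville property. Its ergodic consequences in part (2) below are known \cite{Aaronson,Wang,ASW}; we give the short proof to fix the constant.

\begin{lem}\label{lem:erg}
\begin{enumerate}[\rm (1)]
\item A non-negative harmonic function $v$ on $\C^+$ with $v\circ F\le v$ is constant.
\item If $\mu$ is singular, then $T$ satisfies the hypotheses of Proposition~\ref{prop:DK} with $b_n=\sqrt{2n}/\pi$.
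\end{enumerate}
\end{lem}

\begin{proof}
By Proposition~\ref{prop:key}, $F^k(z)\sim\rmi\sqrt{2k}$ for each $z\in\C^+$.

(1) The harmonic function $g:=v-v\circ F\ge0$ satisfies $\sum_kg(F^k(\rmi))\le v(\rmi)$. Harnack's inequality gives $g(F^k(\rmi))\ge cg(\rmi)/\sqrt k$ for $k\ge1$, with $c>0$. Hence $g=0$. Since $d(F^k(z),F^k(\rmi))\to0$, Harnack's inequality now gives $v(z)=v(\rmi)$.

(2) Let $f_0$ be the density of $\Cau_\rmi$. By \eqref{eq:letac}, $\widehat T^kf_0$ is the density of $\Cau_{F^k(\rmi)}$, so $\sum_{k<n}\widehat T^kf_0\sim b_n$ pointwise. As this diverges, $T$ is conservative. If $E$ is an invariant set, then $z\mapsto\Cau_z(E)$ is constant by (1), so $T$ is ergodic. Hurewicz's ratio theorem \cite[Section 2.2]{Aaronson} extends the asymptotics from $f_0$ to all $f\in L^1(\R)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
{\bf Part (1).} Let $O$ be the set of $x\in\R$ at which some $F^k$ has a non-tangential limit in $\C^+$. For $x\in O$ we have $\sup_{0<y\le1}\Lambda(x+\rmi y)<\infty$. By \eqref{eq:criterion}, $x\notin\calE(M)$ for every $M\to0$. It remains to show that $O$ has full measure. Since $\mu$ is not singular, $|O|>0$.

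Let $v_k$ be the Poisson integral of $\min(1,k\Im F^k(x+\rmi0))$. Then $v_k(z)$ increases to $v(z):=\Cau_z(O)$. A positive harmonic function dominates the Poisson integral of its boundary values, so $v_k\le\min(1,k\Im F^k)$ on $\C^+$. Thus $v_k\circ F$ is a bounded harmonic function below $\min(1,(k+1)\Im F^{k+1})$. Comparing boundary values gives $v_k\circ F\le v_{k+1}$, and hence $v\circ F\le v$. By Lemma~\ref{lem:erg}, $v$ is constant. Therefore $O$ has full measure.

\smallskip\noindent
{\bf Part (2).} Fix a bounded interval $I$ and $\delta>0$. By Proposition~\ref{prop:weak}, the set
\[
\Bigl\{x\in I:\sup_{M(2^{j+1})\le y\le1}\Lambda(x+\rmi y)>\delta2^j\Bigr\}
\]
has measure $O\bigl(2^{-j/2}(j+\log(1/M(2^{j+1})))\bigr)$ as $j\to\infty$. These bounds are summable by the hypotheses on $M$. For $2^j\le N<2^{j+1}$ we have $\eps_N\ge M(2^{j+1})$. The Borel--Cantelli lemma gives $\limsup_N\Lambda(x+\rmi\eps_N)/N\le\delta$ for almost every $x\in I$. Let $\delta\downarrow0$ and use \eqref{eq:criterion}.

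\smallskip\noindent
{\bf Part (3), upper bound.} Here $\eps_N=N^{-\alpha}$. For each $j$, divide $\R$ into intervals of length $2^{-j\alpha}$. Call such an interval bad if $\Lambda(u+\rmi2^{-j\alpha})>2^j/j$ for all $u$ in it. By Proposition~\ref{prop:weak}, a bounded interval meets $O(j^{3/2}2^{j(\alpha-1/2)})$ bad intervals of generation $j$.

If $x\in\calE(M)$, then $\Lambda(x+\rmi N^{-\alpha})\ge\delta N$ for some $\delta>0$ and infinitely many $N$. When $2^j\le N<2^{j+1}$ and $|u-x|\le2^{-j\alpha}$, the distance $d(x+\rmi N^{-\alpha},u+\rmi2^{-j\alpha})$ is bounded in terms of $\alpha$. By \eqref{eq:lip}, $x$ lies in bad intervals of infinitely many generations. The series $\sum_jj^{3/2}2^{j(\alpha-1/2)}2^{-j\alpha s}$ converges for $s>1-1/(2\alpha)$, which proves the bound.

\smallskip\noindent
{\bf Part (3), lower bound.} Let $\mu$ have finite support. Then $\sigma$ has finite support and $F$ is a real rational function. Its poles, including $\infty$, are simple, and $F'=1+q>1$ at all other real points. So its critical points are non-real. Since $|\Im F(z)|\ge|\Im z|$, there is $r>0$ such that no iterate of $F$ has a critical value in the strip $|\Im z|<r$.

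Fix an atom $u_0$ of $\sigma$. To each of the countably many pairs $(p,k)$ with $F^k(p)=u_0$, attach the number
\[
b:=\frac{\sigma(\{u_0\})}{(F^k)'(p)}=\sigma_{k+1}(\{p\}).
\]
By Lemma~\ref{lem:erg}, almost every $x$ satisfies $|F^k(x)-u_0|<r/2$ for infinitely many $k$. For such $x$ we also have $(F^k)'(x)\to\infty$, because $q$ is bounded below by a positive constant near $u_0$. At each of these times, the branch of $F^{-k}$ sending $F^k(x)$ to $x$ is univalent on the disc $|z-u_0|<r$. Let $p$ be its value at $u_0$. By Koebe's distortion theorem, $|x-p|\le Kb$ and $b\le K/(F^k)'(x)$, with $K$ depending only on $\mu$.

Thus, for each integer $l\ge1$, the intervals $[p-Kb,p+Kb]$ with $b<1/l$ cover almost all of $\R$. Choose finitely many of them that cover $[-l,l]$ up to measure $2^{-l}$, and list these finite families one after another. This gives a sequence $(p_j,k_j,b_j)$ to which Proposition~\ref{prop:MTP} applies, with $r_j=Kb_j$. Fix $\kappa>2\alpha/(2\alpha-1)$. The set $W$ of $x$ with $|x-p_j|\le(Kb_j)^\kappa$ infinitely often has dimension at least $1/\kappa$. It suffices to prove that $W\subset\calE(M)$.

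Let $x\in W$, and let $(p,k,b)$ run through the terms with $|x-p|\le(Kb)^\kappa$. Put $N:=\lfloor(Kb)^{-\kappa/\alpha}\rfloor$ and $\eps:=N^{-\alpha}$. Then $N\to\infty$, $|x-p|\le\eps$ and $\eps\asymp b^\kappa$. For terms with $k<N$,
\[
\frac{\Im F^N(x+\rmi\eps)}{\sqrt N}\ge\frac{\Im F^{k+1}(x+\rmi\eps)}{\sqrt N}\ge\frac b{2\eps\sqrt N}\asymp b^{\,1-\kappa+\kappa/(2\alpha)}\to\infty.
\]
For terms with $k\ge N$, inequality \eqref{eq:julia} at $u=p$ gives
\[
\Im F^N(x+\rmi\eps)\le2\eps(F^k)'(p)\le2\eps/b\to0.
\]
In either case $F^N(x+\rmi\eps)/\sqrt N$ stays away from $\rmi\sqrt2$. By \eqref{eq:rhox} at $z=\rmi$, we have $x\in\calE(M)$.
\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{sec5}

Write $\eps=\eps_N$. If $\theta=0$, then $\Lambda(X+\rmi\eps)/N\to0$ in probability, by Proposition~\ref{prop:weak} and the observation after \eqref{eq:criterion}. Hence $\rho_{N,X}\to\Cau_{\rmi\sqrt2}$ in probability. This is the assertion, because $H=0$. From now on $\theta>0$, so that $\eps\to0$ and $N^{-1/2}\log(1/\eps)\to\theta$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability as $N\to\infty$.

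\begin{proof}
{\bf Step 1: the coupling.} Let $Y$ be a standard Cauchy variable independent of $X$, and put
\[
z_k:=F^k(X+\rmi\eps),\qquad y_k:=\Im z_k,\qquad\xi_k:=T^k(X+\eps Y).
\]
By \eqref{eq:letac},
\begin{equation}\label{eq:couple}
\text{the conditional law of $\xi_k$ given $X$ is $\Cau_{z_k}$.}
\end{equation}
The law of $\xi_0$ tends to that of $X$ in total variation. Limit theorems in distribution for the orbit of $X$ therefore hold for the orbit of $\xi_0$ as well. Let $f_0$ be the density of $\Cau_\rmi$. Proposition~\ref{prop:DK} and Lemma~\ref{lem:erg} give
\begin{equation}\label{eq:ell}
\ell_N\Rightarrow L,\qquad\text{where }\ell_N(s):=\sqrt{\pi/N}\,S_{\lfloor Ns\rfloor}f_0(\xi_0).
\end{equation}
For $f\in L^1(\R)$, Hopf's theorem \cite[Theorem 2.2.5]{Aaronson} says that $S_nf/S_nf_0\to\int f$ almost everywhere. Consequently
\begin{equation}\label{eq:hopf}
\max_{n\le2N}\Bigl|\frac{S_nf(\xi_0)}{\sqrt N}-\frac{\int f}{\sqrt\pi}\,\ell_N(n/N)\Bigr|=o_P(1).
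\end{equation}

\smallskip\noindent
{\bf Step 2: the time needed to reach height one.} Let $\tau:=\min\{k:y_k\ge1\}$ and $\tau_N:=\min(\tau/N,2)$. The time $\tau$ is finite and is a function of $X$. We claim that
\begin{equation}\label{eq:joint}
(\ell_N,\tau_N)\Rightarrow(L,\min(H,2)).
\end{equation}

Suppose that $\chi<\infty$, so that $\log(1+q)\in L^1(\R)$. Apply \eqref{eq:julia} with $z=z_0$ and $u=\xi_0$, and note that $|z_0-\xi_0|^2/y_0=\eps(1+Y^2)$. With \eqref{eq:hopf}, this gives
\begin{equation}\label{eq:upper}
\frac{\log y_n}{\sqrt N}\le\frac{\log\eps}{\sqrt N}+\frac\chi{\sqrt\pi}\,\ell_N(n/N)+o_P(1),\qquad\text{uniformly in }n\le2N.
\end{equation}
If $\theta=\infty$, then $y_{2N}\to0$ in probability, and \eqref{eq:joint} holds with $H=\infty$. So let $\theta<\infty$. Since $y_\tau\ge1$, we obtain
\begin{equation}\label{eq:ge}
\ell_N(\tau_N)\ge h-o_P(1)\qquad\text{on }\{\tau_N<2\}.
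\end{equation}
This also holds when $\chi=\infty$, because then $h=0$.

For the opposite inequality, let $\chi\le\infty$, fix $\delta>0$, and put
\[
g_\delta(u):=\mathbf 1_{\{|u|\le1/\delta\}}\log\Bigl(1+\int_\R\frac{\sigma(\rmd v)}{(|v-u|+\delta)^2}\Bigr).
\]
This function is bounded and integrable, and $\int g_\delta\uparrow\chi$ as $\delta\downarrow0$. Call $k$ a miss if $|\xi_k|\le1/\delta$ and $|\xi_k-z_k|>\delta$. If $k$ is not a miss, then
\[
g_\delta(\xi_k)\le\log(1+q(z_k))=\log(y_{k+1}/y_k).
\]
For $|u|\le1/\delta$ and $|u-z|>\delta$ we have $|u-z|^2\ge c_\delta(A+|z|^2)$ with $c_\delta>0$. By \eqref{eq:couple} and \eqref{eq:gain},
\[
\bbP(k\text{ is a miss}\mid X)\le\frac{C_\delta}{V(z_k)}\le\frac{C_\delta}{c_0}(y_{k+1}-y_k).
\]
Since $y_{\tau-1}<1$, the expected number of misses $k\le\tau-2$ is at most $C_\delta/c_0$. Each miss, and also the index $k=\tau-1$, contributes at most $\|g_\delta\|_\infty$ to $S_\tau g_\delta(\xi_0)$. Hence
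\[
S_\tau g_\delta(\xi_0)\le\log(1/\eps)+O_P(1).
\]
Using \eqref{eq:hopf} and then letting $\delta\downarrow0$, we find
\begin{equation}\label{eq:le}
\ell_N(\tau_N)\le h+o_P(1).
\end{equation}

The pairs $(\ell_N,\tau_N)$ are tight by \eqref{eq:ell}. Let $(L,\tau_*)$ be a subsequential limit. As $L$ is continuous, \eqref{eq:ge} and \eqref{eq:le} give $L_{\tau_*}\le h$, with equality on $\{\tau_*<2\}$. Almost surely, $L_s<h$ for $s<H$ and $L_s>h$ for $s>H$. Thus $\tau_*=\min(H,2)$, which proves \eqref{eq:joint}.

\smallskip\noindent
{\bf Step 3: the orbit after time $\tau$.} The orbit might reach height one very far from the origin. We show that this causes no delay, in the sense that
\begin{equation}\label{eq:nodelay}
\mathbf 1_{\{\tau\le N\}}\,\Lambda(z_\tau)/N=o_P(1).
\end{equation}
By \eqref{eq:joint}, we may assume that $h<\infty$. For $0<\eta<1$, consider the event
\[
\Omega_N:=\{\tau\le N,\ \Lambda(z_\tau)>2\sqrt\eta\,N\},
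\]
which depends only on $X$. On $\Omega_N$ we have $V(z_k)\ge\eta^{1/4}\sqrt N$ and $y_k\ge1$ for $\tau\le k\le\tau+\eta N$. For these $k$, \eqref{eq:couple} gives
\[
\bbE[f_0(\xi_k)\mid X]=\frac{1+y_k}{\pi|z_k+\rmi|^2}\le\frac A{V(z_k)}\le\frac A{\eta^{1/4}\sqrt N}.
\]
So $\Delta_N:=\ell_N(\tau_N+\eta)-\ell_N(\tau_N)$ satisfies $\bbE[\Delta_N;\Omega_N]\le\sqrt\pi A\eta^{3/4}$. By Markov's inequality,
\[
\bbP(\Omega_N)\le\sqrt\pi A\eta^{1/8}+\bbP(\tau_N\le1,\ \Delta_N\le\eta^{5/8}).
\]
By the strong Markov property, $L_{H+\eta}-L_H$ has the law of $\sqrt\eta L_1$. Hence \eqref{eq:joint} gives
\[
\limsup_{N\to\infty}\bbP(\Omega_N)\le\sqrt\pi A\eta^{1/8}+\bbP(L_1\le\eta^{1/8}).
\]
Letting $\eta\downarrow0$ proves \eqref{eq:nodelay}.

\smallskip\noindent
{\bf Step 4: identification of the limit.} Put $\zeta_N:=z_N/\sqrt N$, and fix $z\in\C^+$ and $\eta\in(0,1)$. On the event $\{\tau_N<1-\eta\}$, apply Proposition~\ref{prop:key} to the point $F^\tau(X+\eps z)$ with $n=N-\tau$. By \eqref{eq:lip} and \eqref{eq:nodelay}, on this event
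\[
F^N(X+\eps z)/\sqrt N=\rmi\sqrt{2(1-\tau_N)}+o_P(1).
\]
The event $\{\ell_N(1)<h-\eta\}$ is empty if $\chi=\infty$. Otherwise \eqref{eq:upper} shows that $y_N=o_P(1)$ on it. Since $d(F^N(X+\eps z),z_N)\le d(z,\rmi)$, we also have $F^N(X+\eps z)-z_N=o_P(1)$ there.

Almost surely, either $H<1$ or $L_1<h$. By \eqref{eq:joint}, the probability of the union of the two events above tends to $1$ as $N\to\infty$ and then $\eta\downarrow0$. In view of \eqref{eq:rhox}, we conclude that
\begin{equation}\label{eq:final}
F_{\rho_{N,X}}(z)=z+\zeta_N+o_P(1),\qquad z\in\C^+.
\end{equation}
We also conclude that, for continuous $\varphi$ with compact support in $\C^+$,
\begin{equation}\label{eq:interior}
\bbE[\varphi(\zeta_N)]\to\bbE\bigl[\varphi\bigl(\rmi\sqrt{2(1-H)}\bigr);\,H<1\bigr].
\end{equation}

It remains to find the part of the limit law that lies on $\R$. If $u$ has law $\Cau_w$ with $w\in\C^+$, then $T^N(u)/\sqrt N$ has law $\Cau_{F^N(w)/\sqrt N}$, which tends to $\Cau_{\rmi\sqrt2}$. Cauchy densities span a dense subspace of $L^1(\R)$, so the same limit holds for any initial density. By \eqref{eq:couple},
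\begin{equation}\label{eq:mean}
\bbE[\Cau_{\zeta_N}]=\operatorname{Law}(\xi_N/\sqrt N)\xrightarrow{w}\Cau_{\rmi\sqrt2}.
\end{equation}
Every $\Cau_w$ gives mass at least $1/4$ to $\{u:|u|\ge|w|\}$, so $(\zeta_N)$ is tight in $\C^+\cup\R$. Let $\Pi$ be a subsequential limit law. Its restriction to $\C^+$ is given by \eqref{eq:interior}. By \eqref{eq:mean}, its restriction to $\R$ is
\[
\Pi|_\R=\Cau_{\rmi\sqrt2}-\bbE\bigl[\Cau_{\rmi\sqrt{2(1-H)}};\,H<1\bigr].
\]

The variable $\sqrt2B_1/Z$ has law $\Cau_{\rmi\sqrt2}$. On $\{H<1\}$ we have $B_H=0$, so its conditional law given $H$ is $\Cau_{\rmi\sqrt{2(1-H)}}$. Therefore $\Pi|_\R=\bbP(\sqrt2B_1/Z\in\cdot\,,\ H\ge1)$. We have shown that
\[
\zeta_N\Rightarrow\zeta:=
\begin{cases}
\rmi\sqrt{2(1-H)}&\text{if }H<1,\\
\sqrt2B_1/Z&\text{if }H\ge1.
\end{cases}
\]
Finally, $z+\zeta$ is the F-transform of $\Cau_{-\bar\zeta}$. Applying \eqref{eq:final} on a countable dense subset of $\C^+$ gives $\rho_{N,X}\Rightarrow\Cau_{-\bar\zeta}$. Since $-\bar\zeta$ has the same law as $\zeta$, this is the stated limit. It is a Cauchy law with probability $\bbP(H<1)=\bbP(L_1>h)=\bbP(|Z|>h)$.
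\end{proof}

\end{document}
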